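# Maximizing Multivariate Information over a Fixed Large Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohesion-$k$ interpolates between total correlation and dual total correlation. Reing, Ver Steeg and Galstyan showed that its upper bound $k\binom{n-1}{k}$ is attained when the alphabet may be chosen to suit the number $n$ of variables. We fix a sufficiently large alphabet size $q$ and let $n$ grow, with $k/n$ at distance at least $C_0(\ln q)/q$ from $0$ and $1$ for an absolute constant $C_0$. If $q$ is a prime power, the maximum over all distributions is $k\binom{n-1}{k}-(\gamma_q+o(1))\binom nk$, where $\gamma_q$ is the limiting expected corank of a random square matrix over $\mathbb F_q$. If $q$ is not a prime power, the loss is strictly larger than the same formula gives. For large $q$ we also determine the exact maximizers of Cohesion-2 at every length $n\ge q+1$ admitting a saturated orthogonal array of strength two.

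## I. INTRODUCTION

The maximizers of a measure of multivariate information show which kind of dependence it rewards. For Fujishige's measures [2], called Cohesion measures in [1], the known maximizers are maximum distance separable (MDS) codes. Theorem 3 of [1] says that for each number of variables $n$ and interaction order $k$, some alphabet size $q$ allows the upper bound to be reached.

Data usually come with their alphabet already chosen, and an MDS code with $2\le k\le n-2$ has fewer than $2q$ coordinates [3]. The theorem of [1] therefore leaves the maximum undetermined for all large systems over a given alphabet. Its authors raise this problem and suggest, from experiments, that the maximizers remain linear in structure. We compute the limiting loss caused by a large prime-power alphabet, for all interaction orders outside two short end intervals. In that range we also prove a local form of their suggestion.

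Section II defines the loss and summarizes the results. Section III collects tools on random matrices, sampling and matroids. The theorems are proved in Section IV. Section V compares them with earlier work, and Section VI lists what remains open.

## II. COHESION MEASURES

### A. The constant bound and its gap

Let $X=(X_1,\dots,X_n)$ have an arbitrary distribution on $[q]^n$. Entropies are in base $q$. For $1\le k\le n-1$, **Cohesion-$k$** is
$$\mathcal C^{(k)}(X)=\sum_{|A|=k}H(X_A)-\binom{n-1}{k-1}H(X).$$
Let $h_j$ be the average of $H(X_A)$ over $|A|=j$, and put $\alpha=k/n$. The **gap** of $X$ is
$$\delta(X)=\frac{k\binom{n-1}{k}-\mathcal C^{(k)}(X)}{\binom nk}=(1-\alpha)(k-h_k)+\alpha(h_n-h_k).\tag{1}$$
Both terms are nonnegative. They vanish together exactly when $X$ is uniform on an MDS code of size $q^k$.

### B. Summary of main results

For any integer $q\ge2$, define
$$\gamma_q=\sum_{c\ge1}c\,q^{-c^2}\,\frac{\prod_{i>c}(1-q^{-i})}{\prod_{i=1}^{c}(1-q^{-i})}=\frac1q+\frac1{q^2}+O(q^{-4}).$$
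Our first two theorems assume
$$\min(\alpha,1-\alpha)\ge C_0\,\frac{\ln q}{q},\tag{2}$$
where $C_0$ is a sufficiently large absolute constant. Note that (2) forces $q$ to be large. All constants in $O(\cdot)$ are absolute and independent of $C_0$.

- Theorem 1 shows that, under (2), every distribution has gap at least $\gamma_q-O(\min(k,n-k)^{-1/6})$. For prime powers, some linear code has gap at most $\gamma_q$.
- Theorem 2 shows that, under (2), the gap can tend to $\gamma_q$ only when $q$ is a prime power. The distributions then look locally like $\mathbb F_q$-representable matroids.
- Theorem 3 is a non-asymptotic result for $k=2$, large $q$ and $n\ge q+1$. It replaces the bound $(n-1)(n-2)$ by $(n-1)\big(n-\log_q(1+n(q-1))\big)$ and characterizes equality.

### C. Why a restriction is needed

Take $q=2$, and let $X$ be a uniform entry of a list of $2^k$ independent uniform words. Then $h_n\le k$, so $\delta\le k-h_k$. As $k\to\infty$, the mean of $k-h_k$ tends to $\mathbb E\log_2(1+P)=0.827\ldots$, where $P$ is Poisson with mean one. Since $\gamma_2=0.850\ldots$, the lower bound of Theorem 1 fails for binary variables.

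For prime powers, random linear codes of dimensions $k+1$ and $k-1$ give gaps at most $\alpha+O(q^{-2})$ and $1-\alpha+O(q^{-2})$. So for large $q$ the bound also fails when $\min(\alpha,1-\alpha)\le1/(2q)$. Condition (2) is thus optimal up to a factor $O(\ln q)$.

## III. PRELIMINARIES

### A. Random matrices and a delay chain

Given $z\in[0,1)^L$, consider a chain started at level $L$. At level $r\ge1$ it stays with probability $z_r$ and otherwise moves to $r-1$. Let $T_r$ count its stays at level $r$, and put $T=\sum_rT_r$. The $T_r$ are independent geometric variables. If $G$ is the level after $L$ steps, then
$$G\ge r\iff T_r+\dots+T_L\ge r.\tag{3}$$
Write $\Gamma(z)=\mathbb EG$ and $z^0_r=q^{-r}$. For a prime power $q$, the chain with $z=z^0$ tracks the codimension of the span of random vectors in $\mathbb F_q^L$. Hence $\Gamma(z^0)$ is the expected corank of a uniform $L\times L$ matrix.

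**Lemma 1.** *We have $0\le\gamma_q-\Gamma(z^0)=O(q^{-L})$. If $q\ge5$ and $\|z\|_1\le1/4$, then*
$$\Gamma(z)=\Gamma(z^0)+\sum_rw_r(z_r-z_r^0)+O(\|z-z^0\|_1^2),$$
*where $w_r=1+O(1/q)$ does not depend on $z$.*

*Proof.* For $c\ge1$, the probability that $G=c$ is $\prod_{r>c}(1-z_r)$ times the sum of all monomials of degree $c$ in $z_c,\dots,z_L$. At $z^0$, this sum increases with $L$ to $q^{-c^2}/\prod_{i\le c}(1-q^{-i})$. Thus $\Gamma(z^0)\to\gamma_q$. By (3), one extra stay raises $G$ by zero or one. Passing from $L$ to $L+1$ therefore raises $\Gamma(z^0)$ by between $0$ and $1/(q^{L+1}-1)$. This proves the first claim.

Regard $G$ as a function of $t=(T_1,\dots,T_L)$. Then
$$\Gamma(z)=\prod_r(1-z_r)\sum_tG(t)z^t,\qquad G(t)\le\|t\|_1.$$
On the complex ball $\|z\|_1<1/2$, this function is analytic and bounded by $e^{1/2}\sum_jj2^{-j}<4$. Cauchy's estimates bound its second partial derivatives by an absolute constant on $\|z\|_1\le1/4$. A single stay gives $G=1$, so $\partial_r\Gamma(0)=1$. Apply Taylor's formula with $w_r=\partial_r\Gamma(z^0)$. ∎

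### B. Sampling coordinates

A **system** consists of a law $\mu$ on a finite set $\Omega$, a law $\nu$ on maps $\Omega\to[q]$, and an integer $L\ge1$. Draw $W\sim\mu$ and $f_1,\dots,f_L\sim\nu$ independently, and put
$$b=H\big(W\mid f_1,\dots,f_L,f_1(W),\dots,f_L(W)\big),\qquad J=b+(1-\alpha)(L-H(W)).$$
Since $b\ge\max(0,H(W)-L)$, we have $J\ge0$.

To obtain a system from $X$, take $L\le k$ and reveal a uniformly random set of $k-L$ coordinates. Let $\mu$ be the conditional law of $X$, and let $\nu$ be uniform on the remaining coordinate maps.

**Lemma 2.** *This random system satisfies $\mathbb EJ\le\delta(X)+L^2/(n-k)$.*

*Proof.* We have $\mathbb EH(\mu)=h_n-h_{k-L}\ge h_n-k+L$. The expected number of repeats among the $L$ sampled coordinates is at most $L^2/(n-k)$. Replacing a repeat by a fresh coordinate reveals at most one more unit of entropy, so $\mathbb Eb\le h_n-h_k+L^2/(n-k)$. Now use (1). ∎

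For a law $\rho$ on $\Omega$ and a map $f$, write $p_i=\rho(f=i)$ and define
$$D=1-H(p),\qquad \chi=\frac{q\sum_ip_i^2-1}{q-1},\qquad v=1-\max_ip_i.$$
Both $D$ and $\chi$ equal $0$ for a balanced map and $1$ for a constant map. Let $A(w,w')=\nu\{f:f(w)=f(w')\}$, and put
$$\kappa(\rho)=\sum_w\rho(w)^2,\qquad \xi(\rho)=\sum_{w,w'}\rho(w)\rho(w')\big(1-qA(w,w')\big)_+.$$

**Lemma 3.** *For every $\rho$, we have $\int\chi\,d\nu\ge\kappa(\rho)-\xi(\rho)$. If $\rho$ is the conditional law of $W$ after observing $j$ independent maps from $\nu$, then $\mathbb E\xi(\rho)\le2/\sqrt{j+1}$.*

*Proof.* We have $\int\chi\,d\nu=\sum\rho(w)\rho(w')(qA(w,w')-1)/(q-1)$. The diagonal contributes $\kappa(\rho)$, and the other terms contribute at least $-\xi(\rho)$.

Put $\theta=(j+1)^{-1/2}$. The joint fibres of the $j$ maps having mass below $\theta q^{-j}$ have total mass at most $\theta$. Since $\xi\le1$, they contribute at most $\theta$ to $\mathbb E\xi$. A pair $w,w'$ shares a fibre with probability $A(w,w')^j$, so the remaining fibres contribute at most
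$$\theta^{-1}\sum_{w,w'}\mu(w)\mu(w')(qA)^j(1-qA)_+\le\frac1{\theta(j+1)}=\theta.\qquad∎$$

To pass from $\chi$ to entropy we use three nonnegative functions:
$$\phi(x)=\ln x-1+\frac1x,\qquad\psi(x)=x\phi(x),\qquad\Phi(x)=\frac{\phi(\max(1,x/8))}{\ln q}.$$
Elementary calculus gives
$$\min\{1,(x-1)^2\}=O(\phi(x)),\qquad|\ln x|\le1+\phi(x).\tag{4}$$
In particular, $1+|\ln x|=O(\phi(x))$ outside $[1/2,2]$. The function $\Phi$ is nondecreasing, $x\Phi(x)$ is convex, and
$$\Phi(x)\le\min\{\phi(x)/\ln q,\ \log_q^+(x/8)\}.\tag{5}$$
The next lemma is proved in the Appendix.

**Lemma 4.** *Let $q$ be sufficiently large.*

*(a) If $v\le1/3$, then $\chi\ge2/5$ and $v\le\frac34(1-\chi)$.*

*(b) If $v>1/3$, then $\chi\le\frac34\sum_ip_i\Phi(qp_i/2)+O\big(\frac{\ln q}q\big)D$.*

### C. Matroids and projective geometries

Let $\Omega_0$ have $q^d$ points and carry the uniform law. Let $\bar\nu$ be a law on maps $\Omega_0\to[q]$, with support $E$. Define **cells** recursively: $\Omega_0$ is a cell, and if $f\in E$ is balanced on a cell, then its $q$ fibres there are cells.

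We use the Veblen–Young theorem [4] in its finite form: a finite projective space of dimension at least three is a projective geometry over a finite field.

**Lemma 5.** *Let $d\ge4$. Suppose that on each cell of size $q^i$, $i\ge1$, every map in $E$ is constant or balanced, and the constant maps have $\bar\nu$-mass $q^{-i}$. Then $q$ is a prime power, and entropy is the rank function of a matroid on $E$ with simplification $PG(d-1,q)$.*

*Proof.* Let $f_1,\dots,f_j\in E$ be jointly uniform. Their joint fibres are cells. Suppose $g\in E$ is constant on one such fibre $U$, and let $U'\supset U$ be the cell obtained by dropping the condition on one $f_i$.

We claim that $g$ is constant on each fibre inside $U'$. This is clear if $g$ is constant on $U'$. Otherwise $g$ is balanced on $U'$, so its value on $U$ occurs nowhere else in $U'$. It is then unbalanced, hence constant, on the other fibres.

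Changing one value at a time, we find that $g$ is constant on all joint fibres. So every $g\in E$ is either a function of $f_1,\dots,f_j$ or jointly uniform with them. Entropy is therefore integer valued. Being monotone, submodular and at most one on singletons, it is a matroid rank function.

A flat of rank $j$ consists of the maps constant on a cell of size $q^{d-j}$, so it has mass $q^{j-d}$. Thus the matroid has rank $d$, the loops have mass $q^{-d}$, and each parallel class has mass $(q-1)q^{-d}$. After simplification, a flat of rank $j$ has $(q^j-1)/(q-1)$ points.

In a plane, every line has $q+1$ points and every point lies on $q+1$ lines, so any two lines meet. The points and lines therefore form a projective space, which by Veblen–Young is $PG(d-1,q)$. The flats are subspaces of the corresponding sizes, so matroid rank agrees with linear rank. ∎

## IV. MAXIMIZING DISTRIBUTIONS

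In a linear code, each new coordinate is either uniform or already determined, and the gap comes from the determined ones. For a general distribution we set aside some of the nearly determined observations and compare their number with the delay chain. We then show that any departure from linear behavior costs more than it saves. Condition (2) is assumed in subsections A–C.

### A. Setting observations aside

Call a system **bounded** if $q^L\mu(w)\le8$ for all $w$. Fix a bounded system and write $M=q^L\mu(W)$.

We run a process through the levels $r=L,\dots,0$. At level $r$ it has a set $U_r\ni W$, with $U_L=\Omega$. Put $\mu_r=\mu(\cdot\mid U_r)$ and $N_r=q^{L-r}\mu(U_r)$, so that
$$\mu_r(W)=q^{-r}M/N_r.\tag{6}$$
The state is **regular** if $1/2\le N_r\le2$. Let $\kappa_r=\kappa(\mu_r)$ in a regular state and $\kappa_r=0$ otherwise. Then $\kappa_r\le16q^{-r}$.

At level $r\ge1$, compute $D,\chi,v$ with respect to $\mu_r$. Let $\sigma_r=\lambda\,\nu|_{\{v\le1/3\}}$, where $\lambda\in[0,1]$ is largest subject to $\int\chi\,d\sigma_r\le\kappa_r$. Draw independent maps from $\nu$, and **skip** each with probability $d\sigma_r/d\nu$. The first map not skipped is **kept** and called $g_r$. Observe $g_r(W)$, let $U_{r-1}$ be the corresponding fibre in $U_r$, and move to level $r-1$.

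Let $\mathcal F_r$ be generated by $g_L,\dots,g_{r+1}$ and their observed values. Define the nonnegative $\mathcal F_r$-measurable quantities
$$z_r=\int d\sigma_r,\qquad s_r=\int(1-\chi)\,d\sigma_r,\qquad u_r=\int v\,d\sigma_r,\qquad y_r=\kappa_r-\int\chi\,d\sigma_r.$$
By Lemma 4(a),
$$z_r=\kappa_r+s_r-y_r,\qquad z_r,s_r,y_r\le40q^{-r},\qquad u_r\le\tfrac34s_r.\tag{7}$$

The probability of a complete run is $\mu(W)$ times a factor $\sigma_r(f)$ for each skipped map and a factor $(\nu-\sigma_r)(g_r)$ for each kept map. Consequently:

> **(I)** Given $W$ and $\mathcal F_0$, the numbers $T_r$ of skipped maps are those of the delay chain with parameter $z$. Given these numbers too, the skipped maps are independent, with law $\sigma_r/z_r$ at level $r$.

As before, $G$ is the level after $L$ draws. To measure the imperfection of the kept observations, put $D_r=\mathbb E[D(g_r)\mid\mathcal F_r]$ and
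$$a^*=\sum_r\mathbb ED_r,\qquad b^*=\mathbb EH(\mu_0),\qquad J^*=(1-\alpha)a^*+\alpha b^*,\qquad\eta=(a^*+b^*)\ln q.$$
The chain rule gives
$$H(\mu_r)-\mathbb E[H(\mu_{r-1})\mid\mathcal F_r]=1-D_r.\tag{8}$$
Summing yields $L-H(W)=a^*-b^*$. Together with (2), this gives
$$J=J^*+b-b^*,\qquad\eta/q\le J^*/C_0.\tag{9}$$
Given $\mathcal F_r$ and $g_r$, we have $N_{r-1}=qp_iN_r$ with probability $p_i$. Hence $\mathbb E[1/N_r]\le1$ and
$$\mathbb E\phi(N_r)\le\mathbb E\ln N_r\le a^*\ln q.\tag{10}$$
Write $\varepsilon_L=\ln(2L)/\sqrt L$.

**Lemma 6.** *(a) $\mathbb E[q^r\kappa_r]\ge1-O(\eta)$ and $\mathbb E(q^r\kappa_r-1)^2=O(\eta)$.*

*(b) $\sum_r\mathbb Ey_r\le\frac34J^*+O(\eta/q+\varepsilon_L)$.*

*Proof.* (a) Let $Y=1/N_r$ in a regular state and $Y=0$ otherwise. By (6), $q^r\kappa_r=\mathbb E[MY\mid\mathcal F_r]$. By (4),
$$(Y-1)^2=O(\phi(N_r)),\qquad Y\ge1-\ln N_r-O(\phi(N_r)).$$
So (10) gives $\mathbb E(Y-1)^2=O(\eta)$ and $\mathbb EY\ge1-O(\eta)$.

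Next, $M=N_0\mu_0(W)$, so $|M-1|\le|N_0-1|+1-\mu_0(W)$. Since also $M\le8$,
$$(M-1)^2=O\big(\phi(N_0)-\ln\mu_0(W)\big).$$
Thus $\mathbb E(M-1)^2=O(\eta)$. Moreover $\mathbb EM\ge1+\mathbb E\ln M=1+(a^*-b^*)\ln q\ge1-\eta$.

Finally, $|Y-1|\le1$ and $MY-1=(M-1)+(Y-1)+(M-1)(Y-1)$. Both claims follow by Cauchy–Schwarz and conditional Jensen.

(b) Put $\Delta_r=\mathbb E[\Phi(N_{r-1})\mid\mathcal F_r]-\Phi(N_r)$. This is nonnegative because $x\Phi(x)$ is convex.

If $y_r>0$, the state is regular and $\lambda=1$. Lemma 3 then gives
$$y_r\le\xi(\mu_r)+\int_{v>1/3}\chi\,d\nu.$$
On $\{v>1/3\}$, the law of $g_r$ dominates $\nu$. In a regular state, $\Phi(N_r)=0$ and $N_{r-1}\ge qp_i/2$. By Lemma 4(b), the following therefore holds in every state:
$$y_r\le\min\{16q^{-r},\xi(\mu_r)\}+\tfrac34\Delta_r+O\Big(\frac{\ln q}q\Big)D_r.$$

Take expectations and sum over $r$. The last terms give $O(\eta/q)$. For the middle terms, (5), (10) and $N_0/8\le1/\mu_0(W)$ give
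$$\sum_r\mathbb E\Delta_r=\mathbb E\Phi(N_0)\le\min(a^*,b^*)\le J^*.$$
The law of $(W,g_L,\dots,g_{r+1})$ has density at most $\prod_i(1-40q^{-i})^{-1}\le2$ with respect to $\mu\otimes\nu^{L-r}$. So Lemma 3 gives $\mathbb E\xi(\mu_r)\le4/\sqrt{L-r+1}$. Use this for $r\le\ln L$, and use $16q^{-r}$ for larger $r$. The first terms then sum to $O(\varepsilon_L)$. ∎

A skipped map need not be exactly constant, so it may still reveal something about $W$. The next lemma bounds this information.

**Lemma 7.** $\ b\ge b^*+\mathbb EG-\big(1+O(1/\ln q)\big)\sum_r\mathbb Eu_r-O(\eta/q)$.

*Proof.* Condition on the first $L$ maps, on which of them were kept, and on the values of the kept ones. Then $W$ has law $\mu_G$. Revealing the values of the skipped maps as well leaves expected entropy $b$, because the skipping decisions depend on $W$ only through observed values.

A map skipped at level $r$ has a *majority value*, of $\mu_r$-probability at least $2/3$. Let $B$ be the set of points at which some skipped map among the first $L$ misses its majority value. These maps are all constant off $B$. Since $-(1-x)\ln(1-x)\le x$, their joint entropy under $\mu_G$ is at most $\sum_{w\in B}\mu_G(w)\log_q(e/\mu_G(w))$. Therefore
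$$b\ge\mathbb EH(\mu_G)-\mathbb E\Big[\mathbf 1_{W\in B}\log_q\frac e{\mu_G(W)}\Big].\tag{11}$$

Let $\pi_r=\mathbb P(G\ge r\mid W,\mathcal F_0)$. By (I) and (3), it depends only on $z_r,\dots,z_L$, so it is $\mathcal F_r$-measurable. Also $\pi_r\le\sum_{j\ge r}\|z\|_1^j\le2(80/q)^r$. Telescoping and using (8),
$$\mathbb EH(\mu_G)=b^*+\sum_r\mathbb E[\pi_r(1-D_r)]\ge b^*+\mathbb EG-O(a^*/q).\tag{12}$$

For the last term of (11), put $Z_r=\phi(N_r)+\phi(N_0)-\ln\mu_0(W)$. This is nonnegative, is determined by $W$ and $\mathcal F_0$, and has mean at most $2\eta$. By (4) and (6),
$$\log_q\frac e{\mu_G(W)}=G+\log_q\frac{eN_G}{N_0\,\mu_0(W)}\le G+\frac{3+Z_G}{\ln q}.$$
The event $W\in B$ forces $G\ge1$, so
$$\mathbb E[\mathbf 1_{W\in B}Z_G]\le\sum_{r\ge1}\mathbb E[\pi_rZ_r]=O(\eta/q).$$

Let $T'$ count the skipped maps in the whole run that miss their majority value at $W$. Since $G\le T$,
$$\mathbf 1_{W\in B}\,(G+3/\ln q)\le(1+3/\ln q)\,T'T.$$
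Let $u_r(W)$ be the $\sigma_r$-mass of maps missing their majority value at $W$. Its mean is $\mathbb Eu_r$. By (I), $\mathbb E[T_rT\mid W,\mathcal F_0]=(1+O(1/q))z_r$, and hence
$$\mathbb E[T'T]=\mathbb E\sum_{r:\,z_r>0}\frac{u_r(W)}{z_r}\,\mathbb E[T_rT\mid W,\mathcal F_0]=(1+O(1/q))\sum_r\mathbb Eu_r.\tag{13}$$
Substitute these estimates into (11). ∎

**Proposition 1.** *Every bounded system satisfies*
$$J\ge\gamma_q+\frac15\Big(J^*+\sum_r\mathbb Es_r\Big)-O(\varepsilon_L).$$

*Proof.* By (7) and Cauchy–Schwarz,
$$\|z-z^0\|_1^2=O(1/q)\sum_r\big[q^{-r}(q^r\kappa_r-1)^2+s_r+y_r\big].$$
By (I), $\mathbb EG=\mathbb E\Gamma(z)$. Lemmas 1 and 6(a) now give
$$\mathbb EG\ge\gamma_q+(1-O(1/q))\sum_r\mathbb Es_r-(1+O(1/q))\sum_r\mathbb Ey_r-O(\eta/q+q^{-L}).$$
Combining this with Lemmas 6(b) and 7, the bound $u_r\le\frac34s_r$, and (9), we obtain
$$J\ge\gamma_q+\Big(\frac14-O\Big(\frac1q+\frac1{C_0}\Big)\Big)J^*+\Big(\frac14-O\Big(\frac1{\ln q}\Big)\Big)\sum_r\mathbb Es_r-O(\varepsilon_L).$$
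Both coefficients exceed $1/5$ when $C_0$, and hence $q$, is large. ∎

### B. The maximum

It remains to remove large atoms. In an arbitrary system, let $\tau=\mu\{w:q^L\mu(w)>e^2\}$. Let $\mu'$ be $\mu$ conditioned on the complement of this set, and let $b',J'$ refer to the system $(\mu',\nu,L)$.

**Lemma 8.** *If $J\le2/q$, then $\tau\le2/C_0$, the new system is bounded, and*
$$J-\gamma_q\ge(1-\tau)(J'-\gamma_q)+\tau/q.$$

*Proof.* We have $(L-H(\mu))\ln q=\mathbb E\ln(q^L\mu(W))$. If $\tau=1$, this and (2) give $J\ge2C_0/q$, which is excluded. Splitting the expectation gives
$$(L-H(\mu))\ln q\ge2\tau+(1-\tau)\ln(1-\tau)+(1-\tau)(L-H(\mu'))\ln q.$$
The first two terms sum to at least $\tau$. Conditional entropy is concave and nonnegative, so $b\ge(1-\tau)b'$. By (2),
$$J\ge(1-\tau)J'+C_0\tau/q.$$
Since $J'\ge0$, we get $\tau\le2/C_0$, and so $q^L\mu'\le e^2/(1-\tau)\le8$. The last claim follows from $\gamma_q<2/q$. ∎

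**Theorem 1.** *There is an absolute constant $C_0$ such that, whenever $q\ge2$, $n$ and $k$ satisfy (2), every distribution on $[q]^n$ satisfies*
$$\mathcal C^{(k)}(X)\le k\binom{n-1}k-\big(\gamma_q-O(m^{-1/6})\big)\binom nk,\qquad m=\min(k,n-k).$$
*If $q$ is a prime power, the uniform distribution on some linear code satisfies*
$$\mathcal C^{(k)}(X)\ge k\binom{n-1}k-\gamma_q\binom nk.$$

*Proof.* Every system has $J\ge\gamma_q-O(\varepsilon_L)$. This is immediate if $J>2/q$, and otherwise follows from Lemma 8 and Proposition 1. Lemma 2 with $L=\lfloor m^{2/5}\rfloor$ gives the first claim.

For the second, choose a uniform $k\times n$ matrix over $\mathbb F_q$, and let $X$ be uniform on its row space. Then $H(X_A)$ is the rank of the columns in $A$. Since $h_n\le k$, we have $\delta(X)\le k-h_k$. The mean of $k-h_k$ is $\Gamma(z^0)$ with $L=k$, which is at most $\gamma_q$ by Lemma 1. ∎

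### C. The structure of near-maximizers

**Theorem 2.** *Fix $q$. Suppose that along a sequence $n\to\infty$, with $k=k(n)$ satisfying (2), distributions $X=X^{(n)}$ have $\delta(X)\to\gamma_q$.*

*(a) The integer $q$ is a prime power.*

*(b) Fix $r\ge4$, $\ell\ge1$ and $\epsilon>0$. Choose disjoint sets $S,I\subset[n]$ of sizes $k-r$ and $\ell$ uniformly, and draw $x_S$ from the law of $X_S$. With probability tending to one, the function $A\mapsto H(X_A\mid X_S=x_S)$ on subsets of $I$ is within $\epsilon$ of the rank function of an $\mathbb F_q$-representable matroid.*

*Consequently, if $q$ is not a prime power, there is $c_q>0$ such that $\delta(X)\ge\gamma_q+c_q$ for all large $n$, all $k$ satisfying (2), and all $X$.*

*Proof.* **Reduction.** Take $L=\lfloor m^{2/5}\rfloor$. By Lemma 2 and the uniform lower bound on $J$, the random system has $J\to\gamma_q$ in probability. Sampling $L+\ell$ coordinates with replacement produces a repeat with probability $o(1)$. It is therefore enough to treat a deterministic sequence of systems with $L\to\infty$ and $J\to\gamma_q$, where we observe $L-r$ maps and then test $\ell$ fresh ones.

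By Lemma 8 and Proposition 1, $\tau\to0$ and $J'\to\gamma_q$. Replacing $\mu$ by $\mu'$ changes the joint law of $W$ and the observations by $o(1)$ in total variation. It thus changes the conditional law of $W$ by $o(1)$ in probability. We may assume that the systems are bounded.

Proposition 1 gives $J^*\to0$ and $\sum_i\mathbb Es_i\to0$, so $\eta\to0$. By Lemma 6 and (7), for every fixed $i\ge1$,
$$\omega_i:=D_i+u_i+|z_i-q^{-i}|\longrightarrow0\quad\text{in mean}.$$
The proof of Lemma 6 and (10) also give $M\to1$ and $N_i\to1$ in probability.

**A fixed level.** Fix $d\ge4$. By (6), $q^d\mu_d(W)\to1$ in probability. So, outside an event of probability $o(1)$, the law $\mu_d$ is within $o(1)$ of a uniform law on $q^d$ points, and $\mathbb E[\sum_{i\le d}\omega_i\mid\mathcal F_d]=o(1)$.

Take any sequence of such states, and identify the $q^d$ points with a fixed set $\Omega_0$. Pass to a subsequence along which the law of $f|_{\Omega_0}$, for $f\sim\nu$, converges to some $\bar\nu$.

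Let $U$ be a cell for $\bar\nu$ of size $q^i$, $i\ge1$. It is cut out by maps in the support of $\bar\nu$, each balanced on the preceding cell. Such maps eventually have $v>1/3$ and are never skipped. Hence $U_i\cap\Omega_0=U$ with conditional probability bounded away from zero. We can therefore choose states with this property and with $\omega_i\to0$.

These states converge to the uniform law on $U$, and along them
$$\int d\sigma_i\to q^{-i},\qquad\int v\,d\sigma_i\to0,\qquad\int D\,d(\nu-\sigma_i)\to0.$$
Thus $\bar\nu$ gives mass $q^{-i}$ to maps constant on $U$, and all other mass to maps balanced on $U$. Lemma 5 proves (a) and shows that the limiting entropy function is an $\mathbb F_q$-representable rank function. This holds for every subsequential limit. The conclusion of (b) therefore holds for $\ell$ fresh maps under $\mu_d$.

**Return to the observations.** After $L-r$ draws, the process is at a level $d\in[r,r+T]$. Since $\mathbb ET=O(1/q)$, finitely many values of $d$ cover all but an arbitrarily small probability. By (13), all skipped maps take their majority values at $W$ with probability $1-o(1)$. Revealing those values therefore changes $\mu_d$ by $o(1)$ in probability. This proves (b).

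If the final assertion failed, Theorem 1 would give a sequence with $\delta\to\gamma_q$, contradicting (a). ∎

### D. Exact maximizers of Cohesion-2

A **saturated orthogonal array** of strength two is a set of $1+n(q-1)$ words in $[q]^n$ on which every two coordinates are jointly uniform.

**Theorem 3.** *There is an absolute constant $q_0$ such that, for all integers $q\ge q_0$ and $n\ge q+1$, every distribution on $[q]^n$ satisfies*
$$\mathcal C^{(2)}(X)\le(n-1)\big(n-\log_q(1+n(q-1))\big).$$
*Equality holds if and only if $X$ is uniform on a saturated orthogonal array of strength two. In particular, for prime powers $q\ge q_0$, the simplex code is a global maximizer at each length $n=(q^j-1)/(q-1)$, $j\ge2$.*

*Proof.* Let $p$ be the law of $X$, with marginals $p_i$ and $p_{ij}$, and put $V=1+n(q-1)$. In this proof, write
$$N_i=qp_i(x_i),\qquad R_{ij}=\frac{p_{ij}(x_i,x_j)}{p_i(x_i)p_j(x_j)},$$
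and take expectations over $x\sim p$. Set
$$d_i=\mathbb E\ln N_i,\qquad I_{ij}=\mathbb E\ln R_{ij},\qquad\Sigma=\sum_id_i+\frac1{n-1}\sum_{i<j}I_{ij}.$$
These quantities are nonnegative, and
$$\frac{\mathcal C^{(2)}(X)}{n-1}=n-H(X)-\frac{\Sigma}{\ln q}.$$
The inequality will follow from
$$\ln V-H(X)\ln q\le\Sigma/2.\tag{14}$$

Let $\theta_i$ be the indicator of $1/2\le N_i\le2$. Since $\mathbb E[1/N_i]\le1$, we have $\mathbb E\phi(N_i)\le d_i$. By (4), $\mathbb P(\theta_i=0)=O(d_i)$. For $x$ in the support, define
$$K_x(y)=1+\sum_i\theta_i\Big(\frac{\mathbf 1[y_i=x_i]}{p_i(x_i)}-1\Big),\qquad Q_x=\sum_yp(y)K_x(y)^2.$$
Keeping only the term $y=x$, and separately expanding the square, we find
$$p(x)K_x(x)^2\le Q_x=K_x(x)+2\sum_{i<j}\theta_i\theta_j(R_{ij}-1).\tag{15}$$
By Jensen's inequality,
$$\ln V-H(X)\ln q\le\ln\frac{\mathbb EQ_x}V+2\,\mathbb E\ln\frac V{K_x(x)}.\tag{16}$$

For the first term, $\mathbb EK_x(x)\le V$ and
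$$\mathbb E[\theta_i\theta_j(R_{ij}-1)]=\sum_{x_i,x_j}p_ip_j\,\theta_i\theta_j(R_{ij}-1)^2+\operatorname{Cov}(\theta_i,\theta_j).$$
The covariance is at most $\mathbb P(\theta_i=0)=O(d_i)$. We have $R_{ij}\le2q$ when $\theta_i=1$, and $I_{ij}=\sum p_ip_j\psi(R_{ij})$. So (17) in the Appendix bounds the sum by $O(q/\ln q)I_{ij}$. Hence the first term of (16) is at most $O(1/\ln q)\Sigma$.

For the second term, $K_x(x)$ is the average of the numbers $V_i=1+n\theta_i(q/N_i-1)$. Put $c=nq/V\le q/(q-1)$. If $\theta_i=1$, then $V_i/V=1+c(1/N_i-1)$, so
$$\ln(V/V_i)=c\ln N_i+O(\phi(N_i)).$$
If $\theta_i=0$, then (4) gives $\ln(V/V_i)=\ln V\le c\ln N_i+O(\ln V)\phi(N_i)$. By concavity of the logarithm,
$$\mathbb E\ln\frac V{K_x(x)}\le O\Big(\frac{\ln V}n\Big)\sum_id_i\le O\Big(\frac{\ln q}q\Big)\Sigma,$$
where we used $q<n$ and $V\le n^2$. This proves (14) for large $q$.

Equality in the theorem forces $\Sigma=0$ and $H(X)=\log_qV$. All pairs of coordinates are then uniform, and (15) gives $p(x)\le1/V$. So $X$ is uniform on exactly $V$ words. The converse is immediate. ∎

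## V. RELATED WORK

The equality case of the constant bound is treated in [1]. Matúš [5] reached the same distributions as maximizers of a divergence. For fixed $n$ and $k$, they exist over every sufficiently large alphabet, for example by Keevash's work on designs [6]. A recent preprint of Chen, Huang, Wu and Zhang [7] gives a proof of the linear MDS conjecture. These results concern when the gap is zero. They do not give its size when it is positive.

The closest work on general distributions over a fixed alphabet is by Buzzi and Zambotti [8]. They study the profile $(h_j)$ and use random supports, as in our binary example, to obtain the leading order of maximal neural complexity. They also exclude an exactly ideal profile when both the entropy and the redundancy are large. Their argument conditions on most of an information set, as does our Lemma 2. In its range, Theorem 1 gives the sharp constant-order obstruction at a single interaction order for prime-power alphabets.

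The corank law defining $\gamma_q$ is classical; see [9]. The use of random linear codes for achievability is also standard. The new part of Theorem 1 is the converse over all distributions. Related extremal questions have been studied for matroids and linear codes. Van der Pol, Walsh and Wigal [10] consider the largest number of bases, and the simplex code was recently shown to minimize coverage depth among linear codes with its parameters [11], [12]. In those settings each observation is either fully informative or redundant. Lemmas 6–8 handle the intermediate cases allowed by Shannon entropy.

The pair count in Lemma 3 is of the kind used for Plotkin's bound. The quadratic inequality (15) is the mechanism behind Rao's bound [13]. Entropy versions for exactly independent pairs and tuples are due to Babai [14] and to Gavinsky and Pudlák [15]. Theorem 3 assumes no independence, and shows that giving some up cannot raise Cohesion-2 above the Rao value.

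## VI. DISCUSSION AND FUTURE WORK

For large prime powers and in the range (2), linear codes maximize Cohesion up to $o\big(\binom nk\big)$, and every sequence of global maximizers is locally linear in the sense of Theorem 2. We do not claim that the maximizers at a given finite length are linear codes.

We have not optimized $C_0$ or $q_0$, and the theorems do not cover small alphabets. The binary example shows that the answer there can differ. Two further questions remain: the limiting gap when $q$ is not a prime power, and its behavior when $\min(\alpha,1-\alpha)$ falls below the threshold in (2).

## APPENDIX

### Proof of Lemma 4

Taylor's formula gives
$$\frac{\psi(x)}{(x-1)^2}=\int_0^1\frac{1-t}{1+t(x-1)}\,dt,$$
which decreases in $x$. Hence, for $B\ge3$,
$$(x-1)^2\le\frac B{\ln B-1}\,\psi(x)\qquad(0\le x\le B).\tag{17}$$

(a) We have $\chi\ge(4q/9-1)/(q-1)\ge2/5$. Also
$$1-\chi\ge1-\sum_ip_i^2\ge2v(1-v)\ge\tfrac43v.$$

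(b) Put $x_i=qp_i\le2q/3$. Then
$$\chi=\frac{\sum_i(x_i-1)^2}{q(q-1)},\qquad D=\frac{\sum_i\psi(x_i)}{q\ln q}.$$
By (17), the indices with $x_i\le120$ contribute $O((\ln q)/q)D$ to $\chi$.

For $120<x\le2q/3$, we have $\Phi(x/2)\ge\log_q(x/44)$, and $\ln(x/44)/x$ is decreasing. For large $q$ it follows that
$$\frac x{q-1}\le\frac{2q}{3(q-1)}\cdot\frac{\ln(x/44)}{\ln(q/66)}\le\frac34\Phi(x/2).$$
Each remaining index thus contributes at most $p_ix_i/(q-1)\le\frac34p_i\Phi(x_i/2)$. ∎

## REFERENCES

[1] K. Reing, G. Ver Steeg and A. Galstyan, "Maximizing multivariate information with error-correcting codes," arXiv:1811.10839.

[2] S. Fujishige, "Polymatroidal dependence structure of a set of random variables," *Information and Control* 39, 1978.

[3] K. A. Bush, "Orthogonal arrays of index unity," *Ann. Math. Statist.* 23, 1952.

[4] O. Veblen and J. W. Young, *Projective Geometry*, vol. I, Ginn, 1910.

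[5] F. Matúš, "Divergence from factorizable distributions and matroid representations by partitions," *IEEE Trans. Inform. Theory* 55, 2009.

[6] P. Keevash, "The existence of designs II," arXiv:1802.05900.

[7] B. Chen, J. Huang, H. Wu and G. Zhang, "The linear MDS conjecture," arXiv:2612.43509.

[8] J. Buzzi and L. Zambotti, "Approximate maximizers of intricacy functionals," arXiv:0909.2120.

[9] J. Fulman and L. Goldstein, "Stein's method and the rank distribution of random matrices over finite fields," *Ann. Probab.* 43, 2015.

[10] J. van der Pol, Z. Walsh and M. C. Wigal, "Turán densities for matroid basis hypergraphs," arXiv:2502.03673.

[11] R. Gross, Y. Grunbaum, M. Bertuzzo, E. Yaakobi and A. Ravagnani, "Optimal codes for the coverage depth problem and the performance of random codes," arXiv:2610.07370.

[12] X. Kong, O. Elishco, C. Wang and T. M. Duman, "The coverage depth problem in distributed DNA data storage," arXiv:2610.02931.

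[13] C. R. Rao, "Factorial experiments derivable from combinatorial arrangements of arrays," *Suppl. J. Roy. Statist. Soc.* 9, 1947.

[14] L. Babai, "Entropy versus pairwise independence," manuscript, 2013.

[15] D. Gavinsky and P. Pudlák, "On the joint entropy of $d$-wise-independent variables," *Comment. Math. Univ. Carolin.* 57, 2016.
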